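\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[numbers]{natbib}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\arsinh}{arsinh}

\begin{document}
\title{Optimal rates for the MpCN algorithm on heavy-tailed normal scale
mixtures when the centre is learned from the states of pilot runs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The mixed preconditioned Crank--Nicolson (MpCN) algorithm has convergence
rate $d$ for smooth scale mixtures of the normal distribution on
$\mathbb{R}^d$, provided that their centre is known. We determine the cost
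of not knowing it. Suppose that the mixing distribution is unknown, that the
centre lies somewhere in a given ball of radius $\sqrt d$, that one draw from
the target is available, and that tuning and estimation use only the visited
states. With a fixed number $k$ of pilot runs, the optimal rate, counting all
iterations, is exactly $d^{1+1/(k+1)}$. With any number of pilot runs it is
$d\log d$. These rates are attained by recentring at sample means. The lower
bounds allow arbitrary estimators, arbitrary restarts between runs, and a step
size that is adapted at every iteration.
\end{abstract}

\section{Introduction}
Several Markov chain Monte Carlo (MCMC) methods for heavy-tailed
distributions gain their efficiency from a proposal that is organised around
a centre. The mixed preconditioned Crank--Nicolson (MpCN) algorithm of
Kamatani \cite{K} is a basic example. For smooth scale mixtures of the normal
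distribution centred at the origin of $\mathbb{R}^d$, its convergence rate is
$d$. The random-walk Metropolis (RWM) algorithm has rate $d^2$, and no
symmetric increment distribution improves this exponent \cite{Krwm}.

The RWM algorithm, however, does not need to be told where the centre is. For
shifted targets, \cite[Section 2.3.4]{K} recommends the following procedure.
\begin{itemize}
\item Perform a pilot run of the MpCN algorithm.
\item Move the centre of the proposal to the sample mean of this run.
\item Perform the main run with the new centre.
\end{itemize}
The procedure is supported there by simulation. A theory for shifted targets,
and a useful notion of optimality for the MpCN algorithm, are both left open
\cite[Section 3.4]{K}.

In this paper we determine how well such procedures can do on the targets of
\cite{K}, shifted by an unknown vector of norm at most $\sqrt d$. As in
\cite{K}, one draw from the target is available as a starting point. Tuning
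and estimation may use the visited states in any way, but not density values
or rejected proposals. The optimal rates are as follows.
\begin{center}
\begin{tabular}{l|ccccc}
number of pilot runs & $0$ & $1$ & $2$ & $k$ (fixed) & unrestricted\\ \hline
optimal rate & $d^2$ & $d^{3/2}$ & $d^{4/3}$ & $d^{1+1/(k+1)}$ & $d\log d$
\end{tabular}
\end{center}
Thus without a pilot run the advantage over the RWM algorithm is lost. One
pilot run recovers half of it on the logarithmic scale, and no estimator of
the centre does better than the sample mean. The rate $d$ is never recovered.

The closest earlier work is the following. Yang, {\L}atuszy\'nski and Roberts
\cite[Theorem 4.1]{YLR} relate the step size of the stereographic sampler to
the location error for Gaussian targets. Bell, {\L}atuszy\'nski and Roberts
\cite{BLR} adapt its centre and prove limit theorems in fixed dimension; see
also \cite{SC} for an adaptive sub-Cauchy sampler. Milinanni, Farghly and
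Yang \cite{MFY} obtain polynomial mixing bounds for these samplers with fixed
parameters. Hird, Maire and Negrea \cite{HMN} bound from above the cost of
learning a preconditioner in one stage for strongly log-concave targets.
Brown and Rosenthal \cite{BR} prove lower bounds under arbitrary adaptation,
which concern subgeometric decay in time. We know of no earlier matching
bounds that relate the dimension to the number of tuning stages of an MCMC
method.

The lower bound treats the output of the algorithm as statistical data. We
bound the Fisher information of a run in terms of the inverse squared error
of its centre, and we bound this quantity by the information in the earlier
runs through Hardy's inequality. The second step is a relative of the van
Trees inequality \cite{GL}, which Kipnis and Duchi \cite{KD} apply to adaptive
one-bit measurements. Most of the work comes from the fact that a run need not
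be close to stationarity.

Section \ref{sec2} describes the algorithms, and Section \ref{sec3} states the
results. The proofs are in Section \ref{sec4}. Appendix \ref{app} collects
estimates for a single proposal, including an exact formula for the law of the
leading part of the log acceptance ratio.

\subsection{Notation}
We write $\|\cdot\|$ and $\ip\cdot\cdot$ for the Euclidean norm and inner
product, and $\phi$ for the density of $G_0\sim N(0,1)$. We put
$\alpha(t)=1\wedge e^t$ and $x^\pm=\max\{\pm x,0\}$. Estimates are for all
sufficiently large $d$. The constant $C$ may change from line to line, but it
does not depend on $d$, on the state or on the tuning parameters. A quantity
is \emph{negligible} if it is uniformly $O(d^{-p})$ for every $p$. For a
vector parameter, \emph{information} means the trace of the Fisher
information matrix.

\section{The MpCN algorithm with pilot runs}\label{sec2}
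\subsection{The MpCN algorithm with a working centre}
Let $p$ be the target density, $c\in\mathbb{R}^d$, $\rho\in(0,1)$ and
$h=\sqrt{1-\rho}$. From $x\ne c$, the algorithm $\mathrm{MpCN}(c,h)$ proposes
\begin{equation}\label{prop}
x^*=c+\sqrt\rho\,(x-c)+h\|x-c\|\,Y,\qquad Y=W/\|\tilde W\|,
\end{equation}
where $W,\tilde W\sim N_d(0,I_d)$ are independent. It accepts with probability
$\alpha(t)$, where
\[
t=\log\frac{p(x^*)\|x^*-c\|^d}{p(x)\|x-c\|^d}.
\]
For $c=0$ this is the algorithm of \cite{K}, in the form given in
\cite{Kerg}. It is reversible with respect to the target
\cite[Lemma 2.1]{K}.

\subsection{Schemes with pilot runs}
\begin{definition}[Scheme]\label{scheme}
A scheme with $k$ pilot runs and budget $M$ receives one draw $X^\circ$ from
the target. It performs at most $k+1$ runs of the MpCN algorithm, with at most
$M$ iterations in total. It chooses a centre $c$ and a starting point before
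each run, chooses $h$ before each iteration, and decides when each run ends.
Finally it returns estimates $\hat I(f)$ of the integrals of functions $f$.
All choices and estimates are measurable functions of $X^\circ$, of the
sequence of states so far, and of an independent random seed.
\end{definition}
The case $k=\infty$ allows a new centre at every iteration. In a
\emph{sample-mean scheme}, the lengths and step sizes are deterministic, the
first centre is $0$, and each later centre is the sample mean of the preceding
run. A pilot run with centre $c$ starts from $N_d(c,A^2I_d)$, where $A$ is an
absolute constant. The last run starts from $X^\circ$, and $\hat I(f)$ is the
average of $f$ along it.

\section{High-dimensional asymptotic theory}\label{sec3}
\subsection{Assumption for the target probability distribution}
The target $P_{d,\xi}$ is the law of $\xi+\sqrt Z\,W$, where $Z\sim Q$ and
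$W\sim N_d(0,I_d)$ are independent. Its density is written $p_d(x-\xi)$. We
use the regularity condition of \cite{K}, which covers the $t$-distributions.

\begin{assumption}\label{ass}
$Q$ has a positive $C^1$ density $q$ on $(0,\infty)$, and both $q$ and $q'$
tend to $0$ at $0$ and at $\infty$.
\end{assumption}

Let $e^{\ell}$ be the density of $\log\|X-\xi\|$ for $X\sim P_{d,\xi}$, so that
$p_d(x)\propto\|x\|^{-d}e^{\ell(\log\|x\|)}$. By \cite[Lemma 3.1]{K}, the
density of $\|X-\xi\|^2/d$ and its derivative converge uniformly to $q$ and
$q'$. Hence
\begin{equation}\label{loc}
\limsup_{d\to\infty}\ \sup_{\delta\le r^2/d\le1/\delta}|\ell'(\log r)|<\infty
\qquad(0<\delta<1).
\end{equation}
The lower bounds only need the distributions $Q_\theta$ with densities
\begin{equation}\label{family}
q_\theta(z)\propto(z+\theta)z^2(1+z)^{-5},\qquad1\le\theta\le2 .
\end{equation}
They satisfy Assumption \ref{ass}, and the targets have the tail index of the
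$t$-distribution with two degrees of freedom.

\subsection{Consistency}
\begin{definition}[Consistency]
A sequence of schemes indexed by $d$ is consistent for $Q$ if
$\hat I(f)-P_{d,\xi}(f)\to0$ in probability, uniformly in $\|\xi\|\le\sqrt d$,
for every bounded continuous function $f$ of a fixed finite set of
coordinates.
\end{definition}
Following \cite{K}, we call a rate $T_d$ attainable if, whenever
$M_d/T_d\to\infty$, one sequence of schemes with budgets $M_d$ is consistent
for all $Q$ that satisfy Assumption \ref{ass}.

\subsection{Main results}
\begin{theorem}\label{upper}
In each of the following cases there is a sequence of sample-mean schemes with
budgets $M_d$ that is consistent for every $Q$ satisfying Assumption
\ref{ass}.
\begin{enumerate}
\item[(a)] $M_d/d^{1+1/(k+1)}\to\infty$ for a fixed $k\ge0$. The schemes have
$k$ pilot runs.
\item[(b)] $M_d/(d\log d)\to\infty$. The schemes have at most
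$\frac12\log_2d$ pilot runs, each of length $O(d)$.
\end{enumerate}
\end{theorem}

Neither rate can be improved.

\begin{theorem}\label{lower}
Suppose that a sequence of schemes in the sense of Definition \ref{scheme},
with $k$ pilot runs and budgets $M_d$, is consistent for every $Q_\theta$ in
(\ref{family}).
\begin{enumerate}
\item[(a)] If $k\ge0$ is fixed, then $M_d/d^{1+1/(k+1)}\to\infty$.
\item[(b)] If $k=\infty$, then $\liminf M_d/(d\log_2d)\ge1/2$.
\end{enumerate}
\end{theorem}

Theorem \ref{lower} is proved in Sections \ref{s:info}--\ref{s:low}. Theorem
\ref{upper} follows from the next two propositions, which are proved in
Sections \ref{s:pilot} and \ref{s:main}. In both, $Q$ satisfies Assumption
\ref{ass}.

\begin{proposition}[Pilot run]\label{pilot}
There are absolute constants $A,B,C$ such that the following holds for
$d\ge d_0(Q)$. Let $B\sqrt{\log d}\le S'\le S\le\sqrt d$, $\|c-\xi\|\le S$ and
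$n=\lceil Bd(S/S')^2\rceil$. If $(X_m)$ is $\mathrm{MpCN}(c,1/S)$ with
$X_0\sim N_d(c,A^2I_d)$, then
\[
\P\Big(\Big\|\frac1n\sum_{m<n}X_m-\xi\Big\|>S'\Big)\le CS/S'^2 .
\]
\end{proposition}

\begin{proposition}[Main run]\label{main}
Let $S,h,n$ depend on $d$, with $S\le\sqrt d$, $h\ge1/d$,
$h(S+\sqrt{\log d})\to0$ and $nh^2/d\to\infty$. For the stationary
$\mathrm{MpCN}(c,h)$ chain, $\mathrm{Var}(n^{-1}\sum_{m<n}f(X_m))\to0$,
uniformly over $\|c-\xi\|\le S$ and measurable $f:\mathbb{R}^d\to[-1,1]$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{upper}]
(a) Put $T_d=d^{1+1/(k+1)}$, $\beta=\min\{M_d/T_d,\log d\}^{1/(k+3)}$,
$\lambda=d^{1/(k+1)}/\beta$ and $S_j^2=d\lambda^{-j}$. Apply Proposition
\ref{pilot} with $(S,S')=(S_j,S_{j+1})$ for $0\le j<k$. The total length is
$o(M_d)$, and the probability of a failure is at most
$Ck\beta^{-(k+1)/2}\to0$. The last centre is independent of $X^\circ$, so the
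last run is conditionally stationary. Give it length $\lfloor M_d/2\rfloor$ and
step size $h=1/(\beta S_k)$. Then $d/h^2=T_d\beta^{k+2}=o(M_d)$, and
Proposition \ref{main} applies.

(b) Take $S_j=2^{-j}\sqrt d$, and let $k$ be the last index with
$S_k\ge B\sqrt{\log d}$. Each pilot run has length $\lceil4Bd\rceil$, and the
failure probabilities sum to $O(1/S_k)$. Conclude as in (a), with
$\beta=\min\{M_d/(d\log d),\log d\}^{1/3}$.
\end{proof}

\subsection{Discussion}
\begin{itemize}
\item The exponents have a simple explanation. A run of length $\lambda d$
divides the squared error $S^2$ of the centre by about $\lambda$, and the last
run needs about $dS^2$ iterations. Balancing the $k+1$ runs gives
$\lambda^{k+1}=d$. Theorem \ref{lower} shows that nothing is gained by other
estimators, or by steering the chain out of equilibrium.
\item In the simulations of \cite{K} for $d=20$, the shift has little effect
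on the $t$-distribution. The case $k=0$ shows that this robustness does not
hold uniformly over our class as $d\to\infty$.
\item Theorem \ref{lower} is not a bound on the number of density evaluations
needed by an arbitrary algorithm. It does not cover other proposals, or tuning
from density values, gradients or rejected proposals. Theorem \ref{upper} uses
the spherical symmetry of the target.
\item We do not determine the rate when $k\to\infty$ with $k=o(\log d)$, or
whether a constant multiple of $d\log d$ iterations suffices.
\end{itemize}

\section{Proofs}\label{sec4}
For a state $x$, put $\kappa=1-\sqrt\rho\in[h^2/2,h^2]$ and
\begin{gather*}
r=\|x-\xi\|,\quad R=\|x-c\|,\quad s=\|\xi-c\|,\quad\tau=\log(R/r),\\
\omega=(x-c)/R,\quad e=(\xi-c)/s,\quad a=\ip{x-\xi}{e},\quad w=s(s+a).
\end{gather*}
If $s=0$, then $e$ is any unit vector. Note that $w=\ip{x-c}{\xi-c}$ and
$r^2=R^2-2w+s^2$. A star denotes the value at $x^*$, and a subscript $m$ the
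value at $X_m$. With $\zeta=\log(R^*/R)$ and $t_0=d(\tau^*-\tau)$, we have
\begin{equation}\label{tt}
t=t_0+\ell(\log r^*)-\ell(\log r),\qquad\log(r^*/r)=\zeta-t_0/d .
\end{equation}
By Lemma \ref{exact}, the law of $t_0$ is close to $N(\mu,L^2)$, where
\begin{equation}\label{DL}
D^2=r^2+2\kappa w=R^2-2\sqrt\rho\,w+s^2,\quad\mu=d\log\frac rD,\quad
L=\frac{\sqrt d\,hs}{D}\le\sqrt d .
\end{equation}
The quantities $\Theta,\tilde t,\tilde L,\nu,\gamma,\bar\alpha,\mathfrak e$
describe the linearised proposal and are defined in Section \ref{s:lin}.

\subsection{Accuracy of a pilot run}\label{s:pilot}
\begin{proof}[Proof of Proposition \ref{pilot}]
We choose $A$ large, and then $B$ large depending on $A$. Constants depend on
$A$ only where a subscript says so. Since $n\le d^2$, we may reject all
proposals with $\Theta>\log d$, at a negligible cost in total variation. Let
$\sigma$ be the exit time from
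\[
\mathcal G=\{|a|\le2S,\ A\sqrt d/2\le R\le2A\sqrt d\}.
\]
With probability $1-O(1/d)$ we have $|a_0|\le3S/2$ and
$R_0/(A\sqrt d)\in[0.9,1.1]$. We assume this from now on.

\emph{The coordinate $a$.} On $\mathcal G$ we have $R/r=1+O(1/A)$,
$\tilde L=O(1/A)$, $|\nu|\tilde L=O(h|a|/A)$, $|s+a|\le3/h$ and
$\mathfrak e=O(h)$. By (\ref{loc}) and Lemma \ref{lin}, the acceptance
probability is at least $1/2$, and the mean increment of $a$ is
\[
-h^2a\big(\tfrac12+O(1/A)\big)+O_A(h^2).
\]
The increment is at most $C_Ah\Theta1_{\{\Theta\le\log d\}}$ in absolute value,
so it is sub-Gaussian with scale $C_Ah$. Hence $g_m=(1+a_m^2)^{1/2}$ satisfies
$g_{m+1}\le(1-h^2/4)g_m+C_Ah^2+\epsilon_m$ for $m<\sigma$, where the
$\epsilon_m$ are martingale differences, conditionally sub-Gaussian with scale
$C_Ah$. Put $\epsilon_m=0$ for $m\ge\sigma$. Then, for $m\le\sigma$,
\begin{equation}\label{am}
|a_m|\le(1-h^2/4)^mg_0+C_A+Z_m,\qquad
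Z_m=\sum_{i<m}(1-h^2/4)^{m-1-i}\epsilon_i .
\end{equation}
Each $Z_m$ is sub-Gaussian with scale $C_A$. So
$\max_{m\le n}|Z_m|\le C_A\sqrt{\log d}$ with probability $1-O(1/d)$, and then
$|a_m|\le2S$ for $m\le\sigma\wedge n$.

\emph{The radius.} Consider $t$ as a function of $z$ along
$y=c+Re^z\omega^*$, $|z|\le|\zeta|$. Its derivative is
$-d\,s\,a(y)/r(y)^2+\ell'\cdot(1+s\,a(y)/r(y)^2)$. On $\mathcal G$ and
$\{\Theta\le\log d\}$ this is at most $CS|a|/A^2+C_AS\Theta$ in absolute value,
since $|\ell'|\le S$ there for large $d$. The law of $(\zeta,\omega^*)$ is
invariant under $\zeta\mapsto-\zeta$, and
$\E[\zeta^2\Theta]\le Ch^2/d$, by Lemma \ref{exact}. Pairing $\zeta$ with
$-\zeta$ gives
\[
|\E[\zeta\alpha(t);\Theta\le\log d]|\le\frac{C|a|}{A^2dS}+\frac{C_A}{dS}.
\]
By (\ref{am}), the absolute drifts of $\log R_m$ before $\sigma\wedge n$ sum to
at most $C/A^2$ plus a nonnegative variable with mean at most $C_An/(dS)$. The
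martingale part has variance at most $Cn/(dS^2)$. Take $A$ with
$C/A^2\le0.1$. The inequalities of Markov and Doob now give
\begin{equation}\label{exit}
\P(\sigma\le n)\le C_An/(dS)+C/d\le C_{A,B}\,S/S'^2 .
\end{equation}

\emph{The orthogonal part.} Put $v_m=X_m-\xi-a_me$ and
$\hat v_m=v_m/\|v_m\|$. Let $\vartheta_m$ be the angle between $\hat v_m$ and
$\hat v_{m+1}$, and let $\mathcal H$ be generated by the sequence
$(a_m,\|v_m\|,\vartheta_m)_m$. The kernel commutes with the rotations that fix
the line $\xi+\mathbb{R}e$. Therefore
$\hat v_{m+1}=\cos\vartheta_m\,\hat v_m+\sin\vartheta_m\,U_m$, where, given
$\mathcal H$ and the past, $U_m$ is uniform on the unit sphere of
$\{e,\hat v_m\}^\perp$. Hence
\[
\sum_{m<n}v_m=\Lambda_0\hat v_0+\mathcal M,\quad
\mathcal M=\sum_{m<n-1}\Lambda_{m+1}\sin\vartheta_m\,U_m,\quad
\Lambda_m=\sum_{l=m}^{n-1}\|v_l\|\prod_{i=m}^{l-1}\cos\vartheta_i .
\]
On $\mathcal G$ we have $\|v\|=R(1+O(A^{-2}))$, so an accepted move has
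$\vartheta_m\in[h/2,2h]$. By Azuma's inequality and $S^2\ge B^2\log d$, with
probability $1-O(1/d)$ every block of $\lceil S^2\rceil$ iterations before
$\sigma\wedge n$ contains at least $S^2/4$ accepted moves. If this holds and
$\sigma>n$, then $\Lambda_m\le C_A\sqrt d\,S^2$ and
\[
V:=\sum_{m<n-1}\Lambda_{m+1}^2\sin^2\vartheta_m\le C_AndS^2 .
\]
Given $\mathcal H$, the sum $\mathcal M$ is a martingale whose increments have
fixed norms and are isotropic in subspaces of dimension $d-2$. So
$\|\mathcal M\|^2$ has mean $V$ and variance at most $4V^2/(d-2)$, and it is at
most $2V$ with probability $1-O(1/d)$.

Combining this with (\ref{am}) and (\ref{exit}), outside an event of the
stated probability the error of the sample mean is at most
\[
C_A\Big(\frac{S^3}n+\sqrt{\log d}+\frac{\sqrt d\,S^2}n+S\sqrt{\frac dn}\Big)
\le\frac{C_AS'}{\sqrt B}\le S'.\qedhere
\]
\end{proof}

\subsection{Consistency of the main run}\label{s:main}
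We use the conductance argument of Lov\'asz and Simonovits \cite{LS}.

\begin{proof}[Proof of Proposition \ref{main}]
Write $P=P_{d,\xi}$, and let $K$ be the kernel. Fix $\epsilon>0$. Here $C$ may
depend on $\epsilon$ and $Q$. We first show that
\begin{equation}\label{flow}
\P(X_0\in E,\ X_1\notin E)\ge h/(C\sqrt d)\qquad
\text{if }\epsilon\le P(E)\le1-\epsilon .
\end{equation}
Choose $\delta$ so that $\mathcal B=\{\delta\le r^2/d\le1/\delta\}$ has
probability at least $1-\epsilon/4$. Let
$\mathcal G=\mathcal B\cap\{|a|\le C\sqrt{\log d}\}$, with $C$ so large that
$P(\mathcal B\setminus\mathcal G)\le d^{-2}$. On $\mathcal G$, the quantities
$\tilde L$, $\tilde L^2|\nu|$ and $\mathfrak e$ tend to $0$ uniformly. By Lemma
\ref{lin} the acceptance probability there exceeds $7/8$. Also
$R^2\ge r^2-a^2\ge\delta d/4$ on $\mathcal G$. By Lemma \ref{exact}(iv),
$\|K(x,\cdot)-K(x',\cdot)\|_{\mathrm{TV}}\le1/2$ if $x,x'\in\mathcal G$ and
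$\|x-x'\|\le\eta:=h\sqrt\delta/8$. Thus the sets
\[
E_1=\{x\in E\cap\mathcal G:K(x,E^c)<1/8\},\qquad
E_2=\{x\in E^c\cap\mathcal G:K(x,E)<1/8\}
\]
are at distance at least $\eta$.

On $\mathcal B$, the radius and the direction of $X-\xi$ are independent. The
density of $r/\sqrt d$ is bounded above and below on an interval. The direction
is uniform on the sphere, whose Cheeger constant is bounded below. Applying
the two $L^1$ Poincar\'e inequalities in turn gives
$\int_{\mathcal B}|g-\bar g|\,\dif P\le C\sqrt d\int_{\mathcal B}\|\nabla g\|\,\dif P$
for Lipschitz $g$, where $\bar g$ is the mean over $\mathcal B$. With
$g=1\wedge(\mathrm{dist}(\cdot,E_1)/\eta)$ we obtain
\[
P(\mathcal B\setminus(E_1\cup E_2))\ge\frac{h}{C\sqrt d}\min\{P(E_1),P(E_2)\}.
\]
If the minimum is below $\epsilon/2$, the left-hand side is at least
$\epsilon/4$. By reversibility, the probability in (\ref{flow}) is at least
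$P(\mathcal G\setminus(E_1\cup E_2))/16$. Since $d^{-2}=o(h/\sqrt d)$,
(\ref{flow}) follows.

Now centre $f$ and put $g=(I+n(I-K))^{-1}f$. Then $|g|\le2$, $P(g)=0$ and
$nP(g\,(I-K)g)\le P(fg)\le4$. Therefore
\[
\int\P\big(g(X_0)>u\ge g(X_1)\big)\dif u\le\E|g(X_0)-g(X_1)|\le\sqrt{8/n}.
\]
By (\ref{flow}), the quantiles of $g$ of orders $\epsilon$ and $1-\epsilon$
differ by at most $C(d/(nh^2))^{1/2}\to0$. Since $\epsilon$ is arbitrary,
$P(|g|)\to0$ uniformly. Finally,
$n^{-2}\sum_{i,j<n}x^{|i-j|}\le C/(1+n(1-x))$ on $[-1,1]$. By the spectral
theorem the variance in question is at most $CP(fg)\to0$.
\end{proof}

\subsection{Information in one iteration}\label{s:info}
From now on $Q=Q_\theta$ and $r,s>0$, and constants are uniform in $\theta$.
The logarithm of the density of $\frac12\log Z$ has bounded first and second
derivatives. This property is preserved by convolution, so
$|\ell'|+|\ell''|\le C$ on $\mathbb{R}$. The same holds for the function
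$\ell_0$ obtained from $\theta=0$ in (\ref{family}).

Call a proposal \emph{regular} if $|\ip Y\omega|$ and $|\|Y\|^2-1|$ are at most
$d^{-2/5}$. Irregular proposals have negligible probability. We modify the
algorithm so that it accepts with probability
$(1-d^{-3})1_{\mathrm{regular}}\,\alpha(t)$. For $O(d^2)$ iterations this
changes the law of any scheme by $o(1)$ in total variation, so it suffices to
treat the modified algorithm. A regular proposal satisfies
\begin{equation}\label{reg}
\|x^*-x\|\le3hR,\quad|\zeta|\le2hd^{-2/5},\quad
|t-t_0|\le C(|\zeta|+|t_0|/d),\quad\alpha(t)\le Ce^{3t_0/4}.
\end{equation}
Let $\pi_0\ge d^{-3}$ be the rejection probability at $x$, and let $\mathcal D$
be the event that the proposal is regular and $t<0$. For a random variable
$F\ge0$ put
\[
\mathcal J(F)=\E[F^2e^t;\mathcal D]+\E[Fe^t;\mathcal D]^2/\pi_0 .
\]
The proposal does not involve $(\xi,\theta)$. So the amounts of information
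about $\xi$ and $\theta$ in the next state satisfy
$J_\xi\le\mathcal J(\|\nabla_\xi t\|)$ and
$J_\theta\le\mathcal J(|\partial_\theta t|)$. The two terms of $\mathcal J$
correspond to moving and to staying.

Fix $0<\epsilon\le1/24$, on which constants may now depend, and put $b=-\mu/L$.
Choose $L_0\ge12$ such that $2\sqrt{\log L}\le L/8$ for $L\ge L_0$. Call an
iteration \emph{exceptional} if $L\ge L_0$, $b\le2\sqrt{\log L}$ and
$\tau\ge-5\log d$. In such an iteration a long step has a fair chance of being
accepted. Put $H=L^{1+4\epsilon}\,\P(G_0>b+1)$ for exceptional iterations, and
$H=0$ otherwise.

\begin{lemma}\label{Jlem}
Suppose that each moment of $F$ is bounded as $d\to\infty$. Then
$L^2\mathcal J(F)\le C(1+L^{3/2})$. If $\tau\ge-5\log d$, then also
$L^2\mathcal J(F)\le C(1+H)$.
\end{lemma}

\begin{proof}
Put $\pi_-=\E[e^t;\mathcal D]$. H\"older's inequality gives
\begin{equation}\label{hold}
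\mathcal J(F)\le C(\pi_-^{1-\epsilon}+\pi_-^{2-2\epsilon}/\pi_0).
\end{equation}
If $\pi_-\le d^{-3}$, then $L^2\mathcal J(F)\le C$. So assume $\pi_->d^{-3}$.
Negligible terms in upper bounds for $\pi_-$ can then be absorbed.

Suppose first that $D>d^{3/4}s$. Then $L\le hd^{-1/4}$, and $R^*$ and $r^*$ are
comparable to $D$ for regular proposals. Given $\zeta$, the variable $t$ is a
function of $\ip{\omega^*}e$ with derivative
$(d-\ell')R^*s/r^{*2}\ge\sqrt dL/(Ch)$. By Lemma \ref{dens}, the law of $t$
restricted to regular proposals has density at most $C/(hL)$. Since
$\P(\mathcal D)\ge\pi_-$, we have $t\le-hL\pi_-/C$ with probability at least
$\pi_-/2$. Thus $\pi_0\ge hL\pi_-^2/C$, and (\ref{hold}) gives
$L^2\mathcal J(F)\le C(1+d^{6\epsilon}L/h)\le C$.

Now let $D\le d^{3/4}s$. Then $h\le Ld^{1/4}$, so
$|\zeta|\le2d^{-3/20}(1\wedge L)$ for regular proposals. By (\ref{reg}),
$t_0<d^{-1/10}(1\wedge L)$ on $\mathcal D$. Also, a proposal with
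$t_0\le-L$ is rejected with probability at least $(1\wedge L)/C$. Write
$t_0=L(G-b)$ and use Lemma \ref{exact}(iii). The assumption $\pi_->d^{-3}$
forces $b^-\le C\sqrt{\log d}$, and we obtain
\[
\pi_0\ge\frac{1\wedge L}{C}\,e^{-2(b^-)^2/3},\qquad
\pi_-\le\begin{cases}Ce^{-b^2/2}/(1\vee L)&(b\le L/2),\\
Ce^{-L^2/8}&(b>L/2).\end{cases}
\]
For $L\le1$, the bound on $\pi_-$ follows from
$\pi_-\le\P(G<b+d^{-1/10})$. For $L>1$ and $b\le L/2$, integrate $e^{3u/4}$
against $L^{-1}\phi(b+u/L)\le L^{-1}\phi(b)e^{-bu/L}$ over $u<d^{-1/10}$. For
$b>L/2$, use $\pi_-\le C\E e^{L(G_0-b)/2}$.

By (\ref{hold}), $L^2\mathcal J(F)\le C$ if $L<L_0$ or $b>L/2$. Otherwise
\[
L^2\mathcal J(F)\le CL^{1+\epsilon}e^{-(1-\epsilon)(b^+)^2/2}.
\]
This proves the first claim. The right-hand side is bounded if
$b>2\sqrt{\log L}$. If $b\le2\sqrt{\log L}$, then
$e^{\epsilon(b^+)^2/2}\le L^{2\epsilon}$ and
$\P(G_0>b+1)\ge\phi(b^++2)\ge e^{-(b^+)^2/2}/(CL^{\epsilon})$. This proves the
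second claim.
\end{proof}

\begin{lemma}\label{onestep}
For every $x$, $c$ and $h$,
\[
J_\xi\le\frac{Cd}{s^2}(1+e^{2\tau}+H),\qquad
J_\theta\le\frac Cd\min\Big\{\frac{1+H}{s^2},\ \frac1{s^2}+\frac1{\sqrt s}\Big\}
+\frac C{d^2}.
\]
\end{lemma}

\begin{proof}
The vector $-\nabla\log p_d(x)=(d-\ell'(\log\|x\|))\,x/\|x\|^2$ is a
$Cd$-Lipschitz function of $x/\|x\|^2$. Inversion divides the distance between
two points by the product of their norms. Since $r^*=De^\zeta/F$ with
$F=e^{(t_0-\mu)/d}$, a regular proposal satisfies
\[
\|\nabla_\xi t\|\le Cd\,\frac{\|x^*-x\|}{rr^*}\le C\frac{\sqrt d\,e^\tau}{s}LF .
\]
The moments of $F$ are bounded by Lemma \ref{exact}(ii). We show in
(\ref{deep}) below that $H>0$ implies $\tau<0$. So the bound on $J_\xi$ follows
from Lemma \ref{Jlem}, using its first claim when $\tau<-5\log d$.

We have $q_\theta(z)\propto(1+\theta/z)q_0(z)$. Under $Q_0$, differentiation of
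the mixture density gives $\E[1/Z\mid x]=y:=(d-\ell_0'(\log r))/r^2$. Up to an
additive constant, the score for $\theta$ is therefore
$\chi(\log r)=y/(1+\theta y)$. It satisfies $0\le\chi\le1$ and
$|\chi'(\log r)|\le C(1\wedge d/r^2)$, and
$\partial_\theta t=\chi(\log r^*)-\chi(\log r)$.

If $D>2r$, then $\mu\le-d\log2$, so $\pi_-$ and $J_\theta$ are negligible. If
$\tau<-5\log d$, then $|\partial_\theta t|\le Cd^{-5}$ on $\mathcal D$, so
$J_\theta\le Cd^{-7}$. In the remaining case put
$\lambda=h(1\wedge\sqrt d/r)$, so that $\lambda\le1\wedge(2L/s)$. On
$\mathcal D$ we have $r^*\ge r/2$. Thus (\ref{tt}) and (\ref{reg}) give
\[
|\partial_\theta t|\le C\lambda F/\sqrt d+C|t|/d,\qquad F=\sqrt d\,|\zeta|/h .
\]
This $F$ also has bounded moments. Moreover $\mathcal J(|t|)\le C$, because
$|t|e^t\le1-e^t$ for $t<0$. Hence
$J_\theta\le C\lambda^2\mathcal J(F)/d+C/d^2$. Apply Lemma \ref{Jlem}, together
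with $\lambda^2/L^2\le4/s^2$ and $\lambda^2/\sqrt L\le\sqrt{2/s}$.
\end{proof}

\subsection{Runs that start away from stationarity}
In this section $c$ is fixed, the starting point is arbitrary, and $h$ may
depend on the past. We control the terms $H$ and $e^{2\tau}$ in Lemma
\ref{onestep}.

\begin{lemma}\label{hot}
$\sum_{m<n}\E H_m\le C\big(n+(d\log d)^{1+2\epsilon}\big)$.
\end{lemma}

\begin{proof}
Put $v=-d\tau$. In an exceptional iteration $\mu\ge-L^2/8$, so
$2\kappa w/D^2=1-r^2/D^2\le L^2/(4d)$. This gives $w\le s^2/4$. Consequently
$r^2-R^2\ge s^2/2$ and $D^2\ge R^2+s^2/2\ge r^2/3$, and so
\begin{equation}\label{deep}
v\ge\frac d2\Big(1-\frac{R^2}{r^2}\Big)\ge\frac{ds^2}{4r^2}\ge\frac{L^2}{12}\ge L .
\end{equation}
Let $\Psi(v)=(v^+)^{1+2\epsilon}$ and $\bar v=5d\log d$. It suffices to show
that the mean increment of $\Psi(v\wedge\bar v)$ is at most $C-H/C$. An
accepted move replaces $v$ by $v-t_0$. If $v>\bar v$ or $v\le0$, then $H=0$. In
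the first case the increment is nonpositive, and in the second its mean is at
most $C$ by (\ref{reg}).

Let $0<v\le\bar v$. The increment in an accepted move is at most $\psi(t_0)$,
where $\psi(u)=\Psi(v-(u\wedge\sqrt d))-\Psi(v)$. We have
$|\psi(u)|\le Cd^{1/10}(1+u^2)$ and $|\psi\alpha|\le Cd^{3/5}$. For regular
proposals, $|\alpha(t)-\alpha(t_0)|\le Cd^{-2/5}e^{-|t_0|/2}$. By Lemma
\ref{exact}(iii), the law of $t_0$ is within $C/d$ of $N(\mu,L^2)$ in total
variation. Hence the mean increment is at most $C+\int\psi\alpha f$, where $f$
is the density of $N(\mu,L^2)$. With $\beta=1+2\mu/L^2$ we have
$e^{-u}f(-u)=e^{-\beta u}f(u)$, and so
\[
\int\psi\alpha f=\int_0^\infty\big(\psi(u)+\psi(-u)\big)e^{-u}f(-u)\,\dif u
+\int_0^\infty\psi(u)(1-e^{-\beta u})f(u)\,\dif u .
\]
We have $\psi(u)+\psi(-u)\le C(1+u^3)$ for $u>0$. For $u\le\sqrt d$ this follows
from the H\"older continuity of $\Psi'$, and for $u>\sqrt d$ from the bound on
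$\psi$. So the first integral is at most $C$. If $\beta\ge0$, the second
integrand is nonpositive. In an exceptional iteration $\beta\ge3/4$, and
(\ref{deep}) gives $-\psi(u)\ge v^{2\epsilon}L\ge L^{1+4\epsilon}/C$ for
$u\ge L$. The second integral is then at most $-H/C$.

It remains to consider $\beta<0$, when $H=0$. If $L\ge\log d$, then
$\int\psi\alpha f\le Cd^{1/10}\int e^{u/2}f(u)\,\dif u\le Cd^{1/10}e^{-L^2/8}\le C$.
Let $L<\log d$. Since $v>0$, we have $2w<s^2$ and hence $r^2/D^2\ge1-L^2/d$.
Thus $-L^2/2-L^4/d\le\mu<-L^2/2$. Replacing $\mu$ by $-L^2/2$ changes $f$ by at
most $L^3/d$ in total variation, which reduces this case to $\beta=0$.
\end{proof}

The next lemma shows that adapting $h$ cannot turn a run into an optimisation
algorithm for finding $\xi$.

\begin{lemma}\label{noopt}
$\E e^{2\tau_m}\le C(1+e^{2\tau_0})\exp(Cmd^{-3/2})$.
\end{lemma}

\begin{proof}
Let $\eta$ be a small constant and $\bar\tau=\log(1+1/\eta)$. Put $u=a/r$ and
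$\Gamma=\tau+(u^2+1/d)^{1/2}$, so that $\tau\le\Gamma\le\tau+2$. Take a smooth
nondecreasing $\varphi$ with $\varphi(x)=0$ for $x\le\bar\tau+3$ and
$\varphi(x)=e^{2x}$ for $x\ge\bar\tau+4$. It suffices to show that the mean
increment of $\varphi(\Gamma)$ is at most $Cd^{-3/2}(1+e^{2\tau})$.

By (\ref{DL}), $D\ge r\wedge R$. So by Lemma \ref{exact}(ii), $\tau^*$ is
stochastically at most $\tau^++|\arsinh T|$. Hence
$\E[\varphi(\Gamma^*)^2]^{1/2}\le C(1+e^{2\tau})$, and events of negligible
probability may be discarded. This settles the case $\tau<\bar\tau$, in which
$\varphi(\Gamma^*)=0$ outside such an event.

Let $\tau\ge\bar\tau$. Then $r\le\eta s$ and $s^2/2\le w\le2s^2$. Thus
$-\mu\ge d\kappa w/D^2\ge L^2/4$. By (\ref{reg}) and Lemma \ref{exact}(iii),
the acceptance probability is at most $Ce^{-L^2/32}$ plus a negligible term.
We may therefore assume $L\le\log d$ and $\Theta\le\log d$.

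Now $0\le1-r^2/D^2\le4L^2/d$, so $\tilde L$ is comparable to $L$. Also
$|\nu|\le\eta|u|/2$, $\bar\alpha\le e^{-L^2/C}$ and
$\mathfrak e\le C(1+L)/\sqrt d$. By Lemma \ref{lin}, each of $t_0/d$, $\zeta$
and $(a^*-a)/r$ is $O_*(1/d)$ and differs from its linearisation by
$O_*(d^{-3/2})$. Moreover
\[
u^*-u=(a^*-a)/r-u(\zeta-t_0/d)+O_*(d^{-2}),
\]
and $|\alpha(t)-\alpha(\tilde t)|\le O_*(d^{-1/2})(\alpha(t)+\alpha(\tilde t))$.
By the Cauchy--Schwarz inequality, the Gaussian decay of the acceptance
probabilities absorbs the powers of $L$ and $\Theta$ hidden in $O_*$.

Put $\mathfrak m=\bar\alpha h^2s^2/r^2=\bar\alpha\tilde L^2/d\le C/d$, and write
$\Delta$ for an increment of the chain. Since $R/s=1+O(\eta)$, formulas
(\ref{stein}) give
\begin{gather*}
\E\Delta\tau\le\eta\mathfrak m|u|+Cd^{-3/2},\qquad
\E\Delta u=-\mathfrak mu\big(\tfrac12+O(\eta)\big)+O(d^{-3/2}),\\
\E[(\Delta\tau)^2+(\Delta u)^2]\le Cd^{-2}.
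\end{gather*}
The function $g(u)=(u^2+1/d)^{1/2}$ satisfies $|g'|\le1$,
$ug'(u)\ge(|u|-d^{-1/2})^+$ and $0\le g''\le\sqrt d$. For small $\eta$ it
follows that $\E\Delta\Gamma\le Cd^{-3/2}$ and
$\E(\Delta\Gamma)^2\le Cd^{-2}$. Since $|\Delta\Gamma|\le1$ on
$\{\Theta\le\log d\}$, Taylor's formula for $\varphi$ completes the proof.
\end{proof}

\subsection{Optimality of the rates}\label{s:low}
\begin{proof}[Proof of Theorem \ref{lower}]
Give $\xi$ the prior density $\prod_i\cos^2(\pi\xi_i/2)$ on $[-1,1]^d$. Then
$r,s>0$ almost surely at every iteration. We have
$|P_{d,\xi}(e^{ix_1})|=\int e^{-z/2}Q_\theta(\dif z)$, which is strictly
increasing in $\theta$. So consistency implies that, for any
$\theta\ne\theta'$, the laws of the data under $\theta$ and $\theta'$ have
total variation distance tending to $1$. Suppose that along a subsequence the
information about $\theta$ in the pair $(\xi,\text{data})$ is bounded,
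uniformly in $\theta$. Then this distance is at most $C|\theta-\theta'|$, a
contradiction. We obtain such a bound when the budget is too small. The draw
$X^\circ$ contributes at most $1$, since $0\le\chi\le1$.

(a) Suppose that $M_d\le M:=\lceil\Lambda d^{1+1/(k+1)}\rceil$ along a
subsequence, for a constant $\Lambda\ge1$. Constants may now depend on $k$ and
$\Lambda$. By adding iterations whose output is ignored, we may assume that
there are runs $j=0,\dots,k$, each of length $M$. Take
$\epsilon=1/(24(k+1))$, so that $(d\log d)^{1+2\epsilon}\le M$.

Let $f_j$ be the joint density of $\xi$ and the data available before run $j$,
including the seed. Each transition is dominated by the sum of the proposal law
and the point mass at the current state, and this measure does not involve
$\xi$. Put $\mathcal I_j=\E\|\nabla_\xi\log f_j\|^2$. The successive scores are
orthogonal. Hence $\mathcal I_{j+1}-\mathcal I_j$ is the expected sum of
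$J_\xi$ over run $j$, and
\[
\mathcal I_0\le\pi^2d+Cd^2\,\E\|X^\circ-\xi\|^{-2}\le Cd .
\]
As a function of $\xi$, $\sqrt{f_j}$ is locally Lipschitz outside a finite set.
So if $\mathcal I_j<\infty$, it belongs to $H^1(\mathbb{R}^d)$ for almost all
data. Hardy's inequality states that
\[
\int\frac{g(\xi)^2}{\|\xi-y\|^2}\,\dif\xi\le
\frac4{(d-2)^2}\int\|\nabla g\|^2\,\dif\xi
\qquad(g\in H^1(\mathbb{R}^d),\ y\in\mathbb{R}^d,\ d\ge3).
\]
Apply it to $\sqrt{f_j}$, with $y$ equal to the centre or the starting point of
run $j$, and integrate over the data. For this run we obtain
\begin{equation}\label{hardy}
\E[s^{-2}+r_0^{-2}]\le2\,\mathcal I_j/(d-2)^2 .
\end{equation}
If $j<k$, then $k\ge1$ and $M\le Cd^{3/2}$. Since
$e^{2\tau_0}\le2+2s^2/r_0^2$, Lemmas \ref{onestep}--\ref{noopt} and
(\ref{hardy}) give
\[
\mathcal I_{j+1}\le\mathcal I_j+CMd\,\E[s^{-2}+r_0^{-2}]\le C(M/d)\,\mathcal I_j .
\]
Hence $\mathcal I_j\le Cd(M/d)^j$ for $j\le k$. By Lemmas \ref{onestep} and
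\ref{hot} and (\ref{hardy}), the information about $\theta$ is at most
\[
1+C\sum_{j=0}^k\Big(\frac Md\cdot\frac{\mathcal I_j}{d^2}+\frac M{d^2}\Big)
\le C+\frac Cd\Big(\frac Md\Big)^{k+1}\le C .
\]

(b) Suppose that $M_d\le(\frac12-2\delta)d\log_2d$ along a subsequence, for some
$\delta>0$. Condition on $X^\circ$, on its mixing variable $Z$, on the seed and
on all the vectors $Y$ in (\ref{prop}). The centres are then functions of the
accept--reject decisions, so they belong to a known set of at most $2^{M_d}$
points. The conditional density of $\xi$ is at most
\[
\exp\Big(Z^{-1}\sum_i(2|X_i^\circ|+1)\Big)=e^{O_\P(d)}.
\]
A ball of radius $d^\delta$ has volume at most $(Cd^{\delta-1/2})^d$, and
$2^{M_d}(Cd^{\delta-1/2})^d\le(Cd^{-\delta})^d$. So for each $\theta$, with
probability tending to $1$, every centre has $s>d^\delta$. Stop the experiment
when a centre with $s\le d^\delta$ is first chosen. This changes the law of
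$(\xi,\text{data})$ by $o(1)$. By Lemma \ref{onestep}, the information about
$\theta$ in the stopped experiment is at most $1+CM_d\,d^{-1-\delta/2}\le C$.
\end{proof}

\appendix
\section{Some technical estimates}\label{app}
\subsection{The law of the proposal}
The symmetry of $\zeta$ is due to Kamatani \cite[Proposition 2.1]{Kerg}. The
computation below rests on the classical relation between the $t$-distribution
with $d$ degrees of freedom and the uniform distribution on $S^d$, which is
also the basis of \cite{YLR}. Let $T=G_0/\|\tilde W\|$, with $G_0$ and
$\tilde W$ independent.

\begin{lemma}\label{exact}
\begin{enumerate}
\item[(i)] The density of $(\zeta,\omega^*)$ on $\mathbb{R}\times S^{d-1}$ is
proportional to $(\cosh\zeta-\sqrt\rho\,\ip{\omega^*}\omega)^{-d}$.
\item[(ii)] In law, $\zeta=\arsinh(hT)$ and $t_0=\mu+d\arsinh(LT/\sqrt d)$.
\item[(iii)] If $s>0$, then $G=(t_0-\mu)/L$ has density
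$\phi(g)\{1+O((1+g^4)/d)\}$ on $|g|\le\log d$, and $\P(|G|>\log d)$ is
negligible.
\item[(iv)] The proposals from $x$ and $x'$ have total variation distance at
most $\sqrt d\,\|x-x'\|/(h\min\{\|x-c\|,\|x'-c\|\})$.
\end{enumerate}
\end{lemma}

\begin{proof}
The density of $Y$ is proportional to $(1+\|y\|^2)^{-d}$. Passing to polar
coordinates in $e^\zeta\omega^*=\sqrt\rho\,\omega+hY$ gives (i). By
stereographic projection, $\Omega=(2Y,\|Y\|^2-1)/(\|Y\|^2+1)$ is uniform on
$S^d$, and each of its coordinates has the law of $T/\sqrt{1+T^2}$.

Let $m\in\mathbb{R}^d$, $\lambda>0$ and $E^2=\|m\|^2+\lambda^2$. The inequality
$\|m+\lambda Y\|\le u$ is equivalent to
\[
\ip{\Omega}{(2\lambda m,\ u^2+\lambda^2-\|m\|^2)}\le u^2-E^2 .
\]
The vector paired with $\Omega$ has squared norm
$(u^2-E^2)^2+4\lambda^2u^2$. So the probability of this event is
$\P(T\le(u^2-E^2)/(2\lambda u))$. In other words, in law,
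\begin{equation}\label{ash}
\log\|m+\lambda Y\|=\log E+\arsinh(\lambda T/E).
\end{equation}
This gives the law of $\zeta$. Since $e$ and $\omega^*$ are unit vectors,
$r^*/R^*=\|e-(s/R)\exp(-\zeta)\omega^*\|$. By (i), this has the law of
$\|e-(s/R)(\sqrt\rho\,\omega+hY)\|$. Apply (\ref{ash}) with $\lambda=hs/R$ and
$E=D/R$, and use the symmetry of $T$. This proves (ii).

The density of $T$ is $(d/2\pi)^{1/2}(1+O(1/d))(1+x^2)^{-(d+1)/2}$. Substitute
$x=(\sqrt d/L)\sinh(Lg/d)=d^{-1/2}g(1+O(g^2/d))$. Together with the stochastic
bound $|G|\le\sqrt d\,|T|$, this gives (iii).

The score of the law of $m+\lambda Y$ in $(m,\lambda)$ is $(d/\lambda)\Omega$,
whose covariance is at most $(d/\lambda^2)I$. Integration along a segment in
$(m,\lambda)$ gives (iv).
\end{proof}

\begin{lemma}\label{dens}
Given $\zeta$, the law of $\ip{\omega^*}e$ restricted to regular proposals has
density at most $C\sqrt d/h^2$.
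\end{lemma}

\begin{proof}
Let $\vartheta$ and $\varphi$ be the angles that $\omega^*$ and $e$ make with
$\omega$. Regular proposals have $\sin\vartheta\ge h/2$. We have
$\ip{\omega^*}e=\cos\vartheta\cos\varphi+U\sin\vartheta\sin\varphi$, where $U$
is a coordinate of a uniform point of $S^{d-2}$, independent of
$(\zeta,\vartheta)$. Its density is at most $C\sqrt d$. If $\sin\varphi\ge h/8$,
the claim follows by conditioning on $\vartheta$.

Otherwise condition on $U$, and put $z=\log\tan(\vartheta/2)$. By Lemma
\ref{exact}(i), the density of $z$ given $\zeta$ is proportional to
$\cosh z\,\cosh^{-d}(z-z_0)$ for some $z_0$. Since
$|\log(\cosh z/\cosh z_0)|\le|z-z_0|$, this density is at most $C\sqrt d$. On
the interval $\{\sin\vartheta\ge h/2\}$ we have
$\dif\vartheta/\dif z=\sin\vartheta\ge h/2$. There the derivative of
$\ip{\omega^*}e$ in $\vartheta$ has constant sign and absolute value at least
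$h/4$. The claim follows.
\end{proof}

\subsection{Linearisation and Stein's identity}\label{s:lin}
Let $\Pi$ be the projection onto the span of $e$ and $\omega$, and put
\[
\Theta=1+\|\Pi W\|+d^{-1/2}\big|\|W\|^2-d\big|+d^{-1/2}\big|\|\tilde W\|^2-d\big| .
\]
The moments of $\Theta$ are bounded, $\P(\Theta>\log d)$ is negligible, and
$\Theta1_{\{\Theta\le\log d\}}$ is sub-Gaussian with a bounded scale. The vector
$\mathbf n=(Re-(s+2a)\omega)/r$ has norm $1$. Put
\begin{gather*}
\tilde L=\sqrt d\,hs/r,\qquad\nu=-a/(2s),\qquad
\mathfrak e=d^{-1/2}+h(1+s/r),\\
\tilde t=\tilde L^2(\nu-\tfrac12)+\tilde L\ip W{\mathbf n},\qquad
\bar\alpha=\E\alpha(\tilde t),\qquad
\gamma=\E[e^{\tilde t};\tilde t<0]/\bar\alpha,\\
\tilde\zeta=hd^{-1/2}\ip W\omega,\qquad
\tilde a=-h^2(s+a)/2+hRd^{-1/2}\ip We .
\end{gather*}
If $s=0$, put $\nu=0$ and $\gamma=1/2$. We write $O_*(x)$ for a quantity bounded
by $Cx(\Theta+\tilde L+\tilde L^2|\nu|)^C$.

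\begin{lemma}\label{lin}
Suppose that $\mathfrak e\le1$, $\tilde L+\tilde L^2|\nu|\le\log^3d$, and
$|\ell'|\le\sqrt d$ within distance $1$ of $\log r$. On $\{\Theta\le\log d\}$,
both $t$ and $t_0$ equal $\tilde t+O_*(\mathfrak e)$, and
\[
\zeta=\tilde\zeta+O_*(h\mathfrak e/\sqrt d),\qquad
a^*-a=\tilde a+O_*(hR\,\mathfrak e/\sqrt d)+O(h^4|s+a|).
\]
Moreover
\begin{equation}\label{stein}
\begin{gathered}
\E[\tilde t\alpha(\tilde t)]=\bar\alpha\tilde L^2(\nu+\gamma-\tfrac12),\qquad
|\E[\tilde\zeta\alpha(\tilde t)]|\le\bar\alpha h^2s/r,\\
\E[\tilde a\alpha(\tilde t)]
=\bar\alpha h^2\{(\gamma-\tfrac12)(s+a)-\gamma aR^2/r^2\},\\
|\gamma-\tfrac12|\le|\nu|\min\{1,\tilde L/\bar\alpha\}.
\end{gathered}
\end{equation}
\end{lemma}

\begin{proof}
By (\ref{prop}), $a^*-a=-\kappa(s+a)+hR\ip Ye$ and
$\exp(2\zeta)-1=2h\sqrt\rho\,\ip Y\omega+h^2(\|Y\|^2-1)$. Using
$r^2=R^2-s(s+2a)$ at $x$ and at $x^*$, we obtain
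\begin{multline*}
\frac d2\big(1-\exp(-2t_0/d)\big)=\frac{d\,s\exp(-2\zeta)}{r^2}
\Big\{-\kappa(s+a)+hr\ip Y{\mathbf n}\\
+(s+2a)\Big(h\kappa\ip Y\omega-\frac{h^2}2(\|Y\|^2-1)\Big)\Big\}.
\end{multline*}
On $\{\Theta\le\log d\}$, both $\sqrt d/\|\tilde W\|$ and $\|Y\|^2$ are
$1+O(\Theta/\sqrt d)$. Also $\kappa=h^2/2+O(h^4)$ and $|s+2a|\le s+2r$. The
expansions follow from these identities and (\ref{tt}).

Stein's identity gives
$\E[W\alpha(\tilde t)]=\bar\alpha\gamma\tilde L\mathbf n$. Since
$hRd^{-1/2}\tilde L\ip{\mathbf n}e=h^2(s+a-aR^2/r^2)$, this yields the first
three formulas in (\ref{stein}).

By the first formula, $\tilde L^2(\nu+\gamma-\frac12)$ is the mean of the
density proportional to $\exp(\nu u-|u|/2-u^2/(2\tilde L^2))$. This mean
vanishes at $\nu=0$. Its derivative in $\nu$ is a variance, which lies in
$[0,\tilde L^2]$ by the Brascamp--Lieb inequality \cite{BL}. Hence
$|\gamma-\frac12|\le|\nu|$. Finally,
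$\bar\alpha(\gamma-\frac12)=\frac12\E[e^{\tilde t}1_{\{\tilde t<0\}}-1_{\{\tilde t>0\}}]$
vanishes at $\nu=0$, and passing from $0$ to $\nu$ changes the law of
$\tilde t$ by at most $|\nu|\tilde L$ in total variation.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BLR} C. Bell, K. {\L}atuszy\'nski and G. O. Roberts. Adaptive
stereographic MCMC. arXiv:2408.11780.
\bibitem{BL} H. J. Brascamp and E. H. Lieb. On extensions of the
Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for
log concave functions, and with an application to the diffusion equation.
\emph{J. Funct. Anal.} 22 (1976), 366--389.
\bibitem{BR} A. Brown and J. S. Rosenthal. Upper and lower bounds on the
subgeometric convergence of adaptive Markov chain Monte Carlo.
arXiv:2411.17084.
\bibitem{GL} R. D. Gill and B. Y. Levit. Applications of the van Trees
inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1 (1995), 59--79.
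\bibitem{HMN} M. Hird, F. Maire and J. Negrea. A non-asymptotic analysis for
learning and applying a preconditioner in MCMC. arXiv:2602.10714.
\bibitem{K} K. Kamatani. Efficient strategy for the Markov chain Monte Carlo in
high-dimension with heavy-tailed target probability distribution.
arXiv:1412.6231.
\bibitem{Krwm} K. Kamatani. Rate optimality of random walk Metropolis algorithm
in high-dimension with heavy-tailed target distribution. arXiv:1406.5392.
\bibitem{Kerg} K. Kamatani. Ergodicity of Markov chain Monte Carlo with
reversible proposal. arXiv:1602.02889.
\bibitem{KD} A. Kipnis and J. C. Duchi. Mean estimation from one-bit
measurements. arXiv:1901.03403.
\bibitem{LS} L. Lov\'asz and M. Simonovits. Random walks in a convex body and
an improved volume algorithm. \emph{Random Structures Algorithms} 4 (1993),
359--412.
\bibitem{MFY} F. Milinanni, T. Farghly and J. Yang. Rapid mixing of
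stereographic MCMC for heavy-tailed sampling. arXiv:2610.18513.
\bibitem{YLR} J. Yang, K. {\L}atuszy\'nski and G. O. Roberts. Stereographic
Markov chain Monte Carlo. arXiv:2205.12112.
\bibitem{SC} Beyond optimal scaling: adaptive high-dimensional sub-Cauchy
sampling via geometry matching. arXiv:2612.18524.
\end{thebibliography}
\end{document}
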